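\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hb}{\hat{\beta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\hS}{\hat{\mathbf{S}}}
\newcommand{\mS}{\bar{\mathbf{S}}}
\newcommand{\hB}{\hat{\mathbf{B}}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Catastrophic Forgetting for Arbitrary Orthogonal Transformation and Permutation Tasks in the Overparameterized Regime}
\author{Claude}
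\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a latent space model of linear regression, Goldfarb and Hand bounded the forgetting caused by a uniformly random rotation of the inputs. We determine the forgetting caused by every orthogonal transformation. With $p$ observed and $d$ latent features, it is given by a closed formula up to an error of order $\sqrt{d/p}$, at any fixed overparameterization ratio above one. The formula sees the transformation only through its trace and its compression to the signal subspace. We extend it to arbitrary sequences of $T$ transformations, with an error polynomial in $T$. For permutation tasks, we show that the rotation bound can fail and identify when forgetting vanishes. For long sequences of partial permutations, we compute the limiting forgetting curve, which has a phase transition where the number of unshuffled features equals the number of training examples.
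\end{abstract}

\section{Introduction}

A model trained on one task after another tends to lose its accuracy on the earlier tasks. This effect is called catastrophic forgetting, and it is commonly measured on benchmarks in which every task is a transformed copy of one dataset. In permuted MNIST, for example, each task shuffles some or all of the pixels \cite{kirk}. Experiments on such benchmarks show that wider networks forget less \cite{mirzadeh,gh23}.

Goldfarb and Hand \cite{gh23} explained this observation in a linear model. Task A has $n$ examples with $p$ noisy features, generated from $d$ latent features with signal-to-noise parameter $\gamma$. Task B has the same labels, and its inputs are rotated by a Haar random orthogonal matrix $O$. Let $F$ be the increase in risk on task A caused by training on task B, and let $\|\theta\|^2$ be the risk of the zero estimator. Their Theorem 2.3 states that, for $n\ge d$ and $p\ge\max(17n,1/\gamma)$,
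\begin{equation}\label{eq:gh}
F\le\Big(66\sqrt{\frac np}+\frac{12}{p\gamma}\Big)\|\theta\|^2
\end{equation}
with probability at least $1-10e^{-cd}$. Later work bounded the two risks separately \cite{gh25} and computed the worst-case expected training loss for a random rotation of a random subspace \cite{joint}. All three analyses use the rotational invariance of the law of $O$. They therefore do not apply to permutations, or to any transformation fixed in advance.

The goal of this paper is to remove the hypothesis on $O$ and to replace the upper bound by a two-sided estimate. Let the columns of $V$ be an orthonormal basis of the signal subspace. Our main result gives an explicit function $\cF$ such that, when $p\gamma\ge 1$, \emph{every} orthogonal matrix $O$ satisfies
\begin{equation}\label{eq:informal}
\Big|F-\cF\Big(V^\top OV,\frac{\tr O}{p}\Big)\Big|\lesssim\sqrt{\frac dp}\,\|\theta\|^2
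\end{equation}
with high probability over the feature noise alone. It is stated in Section \ref{sec:main} and proved in Appendix \ref{app:lemmas}.

Our contributions are the following.
\begin{itemize}
\item We prove \eqref{eq:informal} for any fixed ratio $p/n>1$ and for arbitrary latent training features. In particular, the bound \eqref{eq:gh} holds up to constants under the deterministic condition $\|V^\top OV\|\lesssim\sqrt{n/p}$.
\item We determine the risk on every task after an arbitrary sequence of $T$ orthogonal transformations, which may be dependent or repeated. The error is polynomial in $T$.
\item We treat permutations directly. For a uniform permutation, forgetting can stay at $\|\theta\|^2/16$ as $p/n\to\infty$. For a uniformly oriented signal subspace, an intermediate amount of shuffling is worst exactly when $p/n>4+2\sqrt2$, and the forgetting curve for many partial shuffles is given by a branching process.
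\end{itemize}

\section{Analysis of Forgetting under Arbitrary Transformations}

We first describe the model. We then state the results for two tasks and for many tasks, apply them to permutations, and outline the proof.

\subsection{Latent Space Model for a Sequence of Tasks}

We use the model of \cite{hastie,gh23}. Fix $1\le d\le n<p$, $\gamma>0$ and $\theta\in\R^d$. An example is
\[
x=Wz+u,\qquad y=z^\top\theta,
\]
where $\E zz^\top=I_d$ and $u\sim\mathcal N(0,I_p)$ is independent of $z$. The training data are $X=ZW^\top+U\in\R^{n\times p}$ and $y=Z\theta$, where $U$ has independent standard Gaussian entries. In \cite{gh23} the matrix $Z$ is Gaussian too. We allow $Z\in\R^{n\times d}$ to be any fixed matrix of rank $d$, which covers random $Z$ by conditioning.

\begin{assumption}\label{ass}
We have $W=\sqrt{p\gamma}\,V$ with $V^\top V=I_d$, and $n\le(1-\eta)p$ for some $\eta>0$.
\end{assumption}

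This assumption is in force throughout. The letters $c,C$ denote positive constants that depend only on $\eta$, and $\|\cdot\|$ is the Euclidean or operator norm. The matrix $W$ is fixed unless we call it \emph{uniformly oriented}. That means that $V$ is uniformly distributed among matrices with orthonormal columns, independently of everything else.

Let $O_1,\dots,O_T$ be fixed $p\times p$ orthogonal matrices. Transformations drawn independently of the data are again covered by conditioning. Task $t$ has data $(XO_t^\top,y)$. Running gradient descent to convergence on each task in turn gives
\[
\hb_0=0,\qquad \hb_t=\arg\min_\beta\|\beta-\hb_{t-1}\|\quad\text{subject to}\quad XO_t^\top\beta=y .
\]
The risk on task $k$ is
\begin{equation}\label{eq:risk}
R_k(\beta)=\E(\beta^\top O_kx-y)^2=\|W^\top O_k^\top\beta-\theta\|^2+\|\beta\|^2 .
\end{equation}
We write $\tau(M)=\tr(M)/p$ for the normalized trace, and
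\[
\alpha=\frac{n-d}{p},\qquad q=1-\alpha,\qquad \Lambda=\gamma Z^\top Z(I+\gamma Z^\top Z)^{-1},\qquad \eps=\sqrt{\frac{d+\ell}{p}},
\]
where $\ell\ge1$ is a confidence parameter. Note that $q\ge\eta$ and $0\prec\Lambda\prec I$.

\subsection{Main Result}\label{sec:main}

For two tasks take $O_1=I$ and $O_2=O$, so that $F=R_1(\hb_2)-R_1(\hb_1)$. Given $\Omega\in\R^{d\times d}$ and $\tau\in\R$, define
\[
\psi=\Omega^\top\Lambda\theta+\tau(I-\Lambda)\theta,\qquad \Delta=(\Omega-\alpha I)\Lambda\theta-q\,\Omega\Lambda\psi,
\]
\begin{equation}\label{eq:F}
\cF(\Omega,\tau)=\|\Delta\|^2-2\Delta^\top(I-\Lambda)\theta+\frac{(1-\alpha\tau^2)\,\theta^\top\Lambda\theta-q\,\psi^\top\Lambda\psi}{p\gamma}.
\end{equation}

\begin{theorem}\label{thm:two}
Let $O$ be any orthogonal matrix, and put $\Omega=V^\top OV$ and $\tau=\tau(O)$. If $\eps\le c$, then with probability at least $1-Ce^{-\ell}$,
\[
|F-\cF(\Omega,\tau)|\le C\eps\|\theta\|\big(\|\Delta\|+\|(I-\Lambda)\theta\|\big)+C\eps\Big(\eps+\frac1{p\gamma}\Big)\|\theta\|^2 .
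\]
If $W$ is uniformly oriented, the same statement holds with $\Omega=\tau I_d$.
\end{theorem}

Since $\|\psi\|\le2\|\theta\|$, we have $\|\Delta\|\le(\alpha+3\|\Omega\|)\|\theta\|$. Thus the error is at most $C\eps\|\theta\|^2$ when $p\gamma\ge1$, which is \eqref{eq:informal}. Taking $\ell=d$ also gives the following bound.

\begin{corollary}\label{cor:bound}
If $d\le cp$, then for every orthogonal $O$, with probability at least $1-Ce^{-d}$,
\[
F\le C\Big(\frac np+\|V^\top OV\|+\sqrt{\frac dp}+\frac1{p\gamma}\Big)\|\theta\|^2 .
\]
If $W$ is uniformly oriented, $\|V^\top OV\|$ may be replaced by $|\tau(O)|$.
\end{corollary}

A Haar matrix has $\|V^\top OV\|\le C\sqrt{d/p}$ with the same probability, by Lemma \ref{lem:conc}. Corollary \ref{cor:bound} therefore contains \eqref{eq:gh} up to constants, apart from the range $d>cp$, where the right side of \eqref{eq:gh} is already a constant multiple of the null risk. For uniformly oriented $W$, the corollary extends \eqref{eq:gh} to every permutation with at most $\sqrt{np}$ fixed points.

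We now turn to $T$ tasks. Extend the sequence by reflection, setting $O_{T+j}=O_{T-j}$ for $1\le j<T$, and let $D_t=O_t^\top O_{t-1}$. For $1\le r\le t\le2T-1$, define $p\times p$ matrices by induction on $t-r$. Set $S_{r,r}=qI$ and, for $t>r$,
\begin{equation}\label{eq:rec}
S_{t,r}=qD_tS_{t-1,r}+\alpha\,\tau(D_tS_{t-1,r})I-\sum_{r<j<t}\tau(S_{t,j})\big(S_{j,r}-D_jS_{j-1,r}\big).
\end{equation}
The last two terms account for the fact that all tasks reuse the same examples. For a $p\times p$ matrix $M$, let
\[
[M]=\Lambda^{1/2}V^\top MV\Lambda^{1/2}+\tau(M)(I-\Lambda),
\]
and put $h=\Lambda^{1/2}\theta$. Since $[S_{t,t}]=qI$, the triangular system
\begin{equation}\label{eq:a}
\sum_{r\le t}[S_{t,r}]\,a_r=h,\qquad t=1,\dots,T,
\end{equation}
determines $a_1,\dots,a_T\in\R^d$. Finally, set
\[
m_k=\sum_{r=1}^TV^\top O_k^\top O_TS_{T,r}V\Lambda^{1/2}a_r,\qquad \nu=\sum_{r,r'=1}^Ta_{r'}^\top[S_{2T-r',r}]\,a_r .
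\]

\begin{theorem}\label{thm:many}
Let $O_1,\dots,O_T$ be any orthogonal matrices. If $T^3\eps\le c$, then with probability at least $1-CT^2e^{-\ell}$,
\[
\max_{k\le T}\|W^\top O_k^\top\hb_T-m_k\|\le CT^{5/2}\eps\|h\|,\qquad
\big|\,p\gamma\|\hb_T\|^2-\nu\,\big|\le CT^3\eps\|h\|^2 .
\]
If $W$ is uniformly oriented, the same statement holds with every expression $V^\top MV$ in the definitions of $[\cdot]$ and $m_k$ replaced by $\tau(M)I_d$.
\end{theorem}

These estimates control both terms of \eqref{eq:risk}, so the risk on task $k$ is close to $\|m_k-\theta\|^2+\nu/(p\gamma)$.

For example, suppose that $W$ is uniformly oriented and $\tr(O_t^\top O_r)=0$ for $t\ne r$, as holds for distinct cyclic shifts. For $t\le T$, the recursion gives $S_{t,r}=q^{t-r+1}O_t^\top O_r$. Hence $m_k=q^{T-k}\Lambda\theta$, so each later task erases a fraction $\alpha$ of the retained signal.

\subsection{Consequences for Permutation Tasks}

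The formulas are simplest in the \emph{proportional limit}. By this we mean that $\gamma$ and $T$ are fixed, $\|\theta\|=1$, $Z$ has independent standard Gaussian entries, and
\[
p\to\infty,\qquad d/n\to0,\qquad n/p\to\alpha\in[0,1).
\]
In such statements $\alpha$ and $q$ denote limiting values, and all convergence is in probability. The proofs are in Appendix \ref{app:perm}.

We begin with a uniform permutation and an arbitrary signal subspace.

\begin{corollary}\label{cor:unif}
Fix $W$, let $O$ be a uniformly random permutation matrix, and put $v=V^\top\mathbf 1/\sqrt p$. If $p\gamma\ge1$, $\xi\in(0,1)$ and $d\le c\xi p$, then with probability at least $1-\xi$,
\[
|F-\cF(vv^\top,0)|\le C\sqrt{\frac{d}{\xi p}}\,\|\theta\|^2 .
\]
In the proportional limit with $\alpha=0$,
\[
F=(1-\|v\|^2)^2\,\|v\|^2\,(v^\top\theta)^2+o(1).
\]
In this limit, $F\to0$ if and only if $(1-\|v\|^2)\,v^\top\theta\to0$.
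\end{corollary}

If $v=\theta/\sqrt2$, then $F\to1/16$ although $p/n\to\infty$. So \eqref{eq:gh} is false for permutations and general $W$. The obstruction is the all-ones direction, which every permutation fixes. Coordinate-aligned subspaces, which \cite{gh23} names as a technical obstacle, have $\|v\|^2=d/p$ and cause no forgetting in this limit.

For a permutation matrix, $\tau(O)$ is the fraction of features left in place. When $W$ is uniformly oriented, nothing else about $O$ matters.

\begin{corollary}\label{cor:trace}
Let $W$ be uniformly oriented, and let $O$ be any sequence of orthogonal matrices with $\tau(O)\to\rho$. In the proportional limit,
\[
F\to(1-\rho)^2\big((1-\alpha)\rho-\alpha\big)^2 .
\]
On $0\le\rho\le1$, this function is decreasing if $\alpha\ge1/2$. If $\alpha<1/2$, it vanishes at $\rho=\alpha/(1-\alpha)$ and has a local maximum at $\rho=1/(2(1-\alpha))$. That maximum exceeds the value at $\rho=0$ if and only if $\alpha<1/(4+2\sqrt2)$.
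\end{corollary}

Thus, at any ratio $p/n>2$, leaving a fraction $n/(p-n)$ of the features in place removes forgetting in the limit.

Our last application is modeled on the benchmark of \cite{kirk}, in which only a fixed set of pixels is shuffled.

\begin{corollary}\label{cor:gw}
Let $W$ be uniformly oriented. Fix $p_0$ coordinates, with $p_0/p\to\rho\in[0,1)$. Let $O_1=I$, and let $O_2,\dots,O_T$ be independent uniform permutations of the other coordinates. Let $Y\in\{1,2,\dots,\infty\}$ be the total size of a Galton--Watson tree whose offspring number is the sum of independent $\mathrm{Bernoulli}(\alpha)$ and $\mathrm{Bernoulli}(1-\rho)$ variables. In the proportional limit,
\[
R_1(\hb_T)\to\mathcal R_T:=(1-\rho)^2\Big(\PP(Y\ge T)-(1-\alpha)^{T-1}\Big)^2 .
\]
If $\alpha>0$, then
\[
\lim_{T\to\infty}\mathcal R_T=\max(0,\,1-\rho/\alpha)^2 .
\]
If $\alpha=0<\rho$, then $\lim_{T\to\infty}\mathcal R_T=(1-\rho)^2$.
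\end{corollary}

Since $\mathcal R_1=0$, the quantity $\mathcal R_T$ is also the limiting forgetting. For $0<\alpha\le\rho$, the first task is eventually recovered without being revisited. For $\alpha>\rho$, part of it is lost permanently. The case $\alpha=0$ shows that even $p/n\to\infty$ does not prevent forgetting on this benchmark.

\subsection{Proof Sketch of Theorems \ref{thm:two} and \ref{thm:many}}

Since the transformations are fixed, all randomness must come from the data. We split the $n$ constraints of a task into $d$ that carry the labels and $n-d$ that involve only noise. The second group defines a uniformly random orthogonal projector $N$, which is the same for every task. Training reduces to a triangular linear system with $d\times d$ blocks, built from the products
\[
\hat S_{t,r}=ND_tND_{t-1}\cdots D_{r+1}N .
\]

The main step is to show that $\|\E\hat S_{t,r}-S_{t,r}\|\le CT^4/p$. Rotational invariance of $N$ shows that the expectations approximately solve a matrix equation whose exact solution is \eqref{eq:rec}. Propagating that error through the recursion would lose a factor at each step. We instead view the expectations as the exact solution of a perturbed equation. We then realize both solutions as limits of larger random matrices, for which a polynomial perturbation bound is immediate.

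Concentration of measure transfers the estimate to the $d\times d$ blocks. An energy inequality shows that the triangular system is stable uniformly in $T$, which gives Theorem \ref{thm:many}. Theorem \ref{thm:two} follows by evaluating the formulas at $T=1$ and $T=2$.

\section{Discussion}

For Haar rotations, overparameterization controls forgetting because it separates the signal subspaces of the two tasks. Theorem \ref{thm:two} shows what happens when this separation is incomplete. The overlap of the subspaces contributes the terms in $\Omega$, and fitting the noise of the second task contributes $-\alpha\Lambda\theta$. The two effects can cancel, which explains the interior zero in Corollary \ref{cor:trace}.

The model and the question come from \cite{gh23}. Its sequel \cite{gh25} keeps the Haar hypothesis and the rate $\sqrt{n/p}$. The closest work on task similarity is \cite{joint}, which computes the worst-case expected training loss for two tasks when a random subspace is randomly rotated. That paper discovered that overparameterization changes the dependence on similarity from monotone to non-monotone, and it obtained the curve $\rho^2(1-\rho)^2$ under extreme overparameterization. Hiratani \cite{hiratani} obtained the same curve in a noiseless latent model with infinitely many samples, and \cite{lihiratani} studies many tasks in such a model. This curve is the case $\alpha=0$ of Corollary \ref{cor:trace}. Our results concern test risk with finitely many noisy samples, and they hold with high probability for each individual transformation.

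The description of continual regression by successive projections is developed in \cite{evron}, which bounds training loss for jointly realizable tasks. Geometric decay at rate $1-n/p$ appears in \cite{lin} for fresh isotropic Gaussian data, and a block triangular description of sequential training appears in \cite{karakida}. Phase transitions and partially permuted tasks are studied for deep networks by statistical physics methods in \cite{shan}. Recovery guarantees for dependent tasks with memory or regularization are given in \cite{peng}. We are not aware of an earlier version of \eqref{eq:F}, of Theorem \ref{thm:many}, or of the curve in Corollary \ref{cor:gw}.

Several of our tools come from random matrix theory. For fixed $T$, the leading term of $\E\hat S_{t,r}$ is the kind of quantity computed by free probability \cite{ns}. Lemma \ref{lem:sd} is a Schwinger--Dyson identity on the orthogonal group, as in \cite{cgm}. A scalar analogue of equation \eqref{eq:dyson} describes random projections in \cite{derezinski}. Linearizing a product by a block matrix, and treating an approximate solution as the exact solution of a perturbed equation, are ideas used by Haagerup and Thorbj{\o}rnsen \cite{ht}.

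Some questions remain. We do not claim that the powers of $T$ in Theorem \ref{thm:many} are optimal. In Corollary \ref{cor:gw}, the limit $T\to\infty$ is taken after $p\to\infty$, and an estimate uniform in $T$ would need a further argument. Our proofs also require Gaussian feature noise and small $d/p$.

\begin{thebibliography}{99}
\bibitem{cgm} B. Collins, A. Guionnet, and E. Maurel-Segala. Asymptotics of unitary and orthogonal matrix integrals. \emph{Advances in Mathematics}, 222, 2009.
\bibitem{derezinski} M. Derezi\'nski, F. Liang, Z. Liao, and M. Mahoney. Precise expressions for random projections: Low-rank approximation and randomized Newton. \emph{NeurIPS}, 2020.
\bibitem{evron} I. Evron, E. Moroshko, R. Ward, N. Srebro, and D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? \emph{COLT}, 2022.
\bibitem{joint} D. Goldfarb, I. Evron, N. Weinberger, D. Soudry, and P. Hand. The joint effect of task similarity and overparameterization on catastrophic forgetting: An analytical model. \emph{ICLR}, 2024.
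\bibitem{gh23} D. Goldfarb and P. Hand. Analysis of catastrophic forgetting for random orthogonal transformation tasks in the overparameterized regime. arXiv:2207.06475, 2022. Also in \emph{AISTATS}, 2023.
\bibitem{gh25} D. Goldfarb and P. Hand. Analysis of overparameterization in continual learning under a linear model. arXiv:2502.10442, 2025.
\bibitem{ht} U. Haagerup and S. Thorbj{\o}rnsen. A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group. \emph{Annals of Mathematics}, 162, 2005.
\bibitem{harris} T. Harris. \emph{The Theory of Branching Processes}. Springer, 1963.
\bibitem{hastie} T. Hastie, A. Montanari, S. Rosset, and R. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. \emph{Annals of Statistics}, 50, 2022.
\bibitem{hiratani} N. Hiratani. Disentangling and mitigating the impact of task similarity for continual learning. arXiv:2405.20236, 2024.
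\bibitem{karakida} R. Karakida and S. Akaho. Learning curves for continual learning in neural networks: Self-knowledge transfer and forgetting. \emph{ICLR}, 2022.
\bibitem{kirk} J. Kirkpatrick et al. Overcoming catastrophic forgetting in neural networks. \emph{PNAS}, 114, 2017.
\bibitem{lihiratani} Z. Li and N. Hiratani. Optimal task order for continual learning of multiple tasks. \emph{ICML}, 2025.
\bibitem{lin} S. Lin, P. Ju, Y. Liang, and N. Shroff. Theory on forgetting and generalization of continual learning. \emph{ICML}, 2023.
\bibitem{mirzadeh} S. I. Mirzadeh et al. Wide neural networks forget less catastrophically. \emph{ICML}, 2022.
\bibitem{ns} A. Nica and R. Speicher. \emph{Lectures on the Combinatorics of Free Probability}. Cambridge University Press, 2006.
\bibitem{peng} L. Peng, U. K. R. Tadipatri, Z. Xu, E. Eaton, and R. Vidal. Recovery guarantees for continual learning of dependent tasks: Memory, data-dependent regularization, and data-dependent weights. arXiv:2604.17578, 2026.
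\bibitem{shan} H. Shan, Q. Li, and H. Sompolinsky. Order parameters and phase transitions of continual learning in deep neural networks. arXiv:2407.10315, 2024.
\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\appendix

\section{Equivalent Form of the Training Dynamics}\label{app:equiv}

Let the columns of $Z_\perp$ be an orthonormal basis of $\mathrm{range}(Z)^\perp$, and let $N$ be the orthogonal projector onto $\ker(Z_\perp^\top U)$. If $n=d$, set $N=I$. Define
\[
\Xi=p^{-1/2}U^\top Z(Z^\top Z)^{-1/2},\qquad H=V\Lambda^{1/2}+\Xi(I-\Lambda)^{1/2}.
\]
The matrix $(Z(Z^\top Z)^{-1/2},\,Z_\perp)$ is orthogonal. Hence $\Xi$ has independent $\mathcal N(0,1/p)$ entries, $N$ is a uniformly random projector of rank $qp$, and $N$ is independent of $H$. Put $\hat S_{r,r}=N$ and $\hat S_{t,r}=ND_t\hat S_{t-1,r}$ for $t>r$. By convention, $D_1=I$.

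\begin{lemma}\label{lem:equiv}
Let $w_t=\sqrt{p\gamma}\,O_t^\top\hb_t$. Almost surely there are $\hat a_1,\dots,\hat a_T\in\R^d$ such that, for all $t\le T$,
\[
w_t=\sum_{r\le t}\hat S_{t,r}H\hat a_r,\qquad \sum_{r\le t}H^\top\hat S_{t,r}H\hat a_r=h .
\]
\end{lemma}

\begin{proof}
Almost surely $X$ has rank $n$, so every task has a solution. Write $w=\sqrt{p\gamma}\,O_t^\top\beta$. Multiplying $XO_t^\top\beta=y$ by $Z_\perp^\top$ and by $(Z^\top Z)^{-1}Z^\top$ gives the equivalent conditions
\[
Nw=w,\qquad V^\top w+(\gamma Z^\top Z)^{-1/2}\Xi^\top w=\theta .
\]
After multiplication by $\Lambda^{1/2}$, the second condition reads $H^\top w=h$. Thus $w_t$ is the projection of $D_tw_{t-1}$ onto $\{w\in\mathrm{range}(N):(NH)^\top w=h\}$, where $w_0=0$. This projection has the form $w_t=N(D_tw_{t-1}+H\hat a_t)$. Iterating gives the first identity, and $H^\top w_t=h$ gives the second.
\end{proof}

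\section{Supporting Lemmas and Proofs of the Main Results}\label{app:lemmas}

Bold capitals denote $T\times T$ block matrices, with blocks of size $p\times p$ unless stated otherwise. For such a matrix, $\tau(\bM)\in\R^{T\times T}$ is the matrix of normalized traces of its blocks. We identify $s\in\R^{T\times T}$ with $s\otimes I_p$. Let $\cT_b$ be the set of block lower triangular matrices whose diagonal blocks equal $bI$. We often use that the norm of a block matrix is at most $T$ times the largest norm of a block.

Let $\bN=I_T\otimes N$. Write $N=PP^\top$ with $P^\top P=I$, and let $\mathbf P=I_T\otimes P$. For $\bM\in\cT_1$, define
\begin{equation}\label{eq:hS}
\hS(\bM)=\mathbf P(\mathbf P^\top\bM\mathbf P)^{-1}\mathbf P^\top=\sum_{j=0}^{T-1}\bN\big((I-\bM)\bN\big)^j .
\end{equation}
Let $\bD$ have the block $D_t$ in position $(t,t-1)$, for $2\le t\le T$, and zeros elsewhere. The lower triangular blocks of $\hS(I-\bD)$ are then the products $\hat S_{t,r}$.

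We use three standard facts from \cite[Sections 4.4, 5.2 and 6.2]{vershynin}.
\begin{enumerate}
\item[(F1)] If $Q$ is Haar distributed on $SO(p)$ and $f$ is $L$-Lipschitz in the Frobenius norm, then $\PP(|f(Q)-\E f(Q)|>x)\le2e^{-cpx^2/L^2}$. In particular, $\mathrm{Var}\,f(Q)\le CL^2/p$.
\item[(F2)] If $g$ is a standard Gaussian vector, then $\PP(|g^\top Ag-\tr A|>x)\le2\exp\big(-c\min(x^2/\|A\|_F^2,\,x/\|A\|)\big)$.
\item[(F3)] There is a set of at most $9^d$ unit vectors such that every $d\times d$ matrix satisfies $\|A\|\le2\max|x^\top Ax'|$, with $x,x'$ ranging over that set.
\end{enumerate}
Fact (F1) applies to functions of $N$. Indeed, $N$ has the law of $QN_0Q^\top$ for a fixed projector $N_0$, and this is a $2$-Lipschitz function of $Q$.

\begin{lemma}\label{lem:energy}
Let $\hS=\hS(I-\bD)$, let $\mathbf x=(x_1,\dots,x_T)\in(\R^p)^T$, and let $(\hS\mathbf x)_T$ be the last block of $\hS\mathbf x$. Then
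\[
2\,\mathbf x^\top\hS\mathbf x\ge\|(\hS\mathbf x)_T\|^2+\sum_{t=1}^T\|Nx_t\|^2 .
\]
\end{lemma}

\begin{proof}
The blocks $u_t$ of $\hS\mathbf x$ satisfy $u_t=N(D_tu_{t-1}+x_t)$, with $u_0=0$. Since $Nu_t=u_t$,
\[
\|u_t\|^2-2x_t^\top u_t+\|Nx_t\|^2=\|ND_tu_{t-1}\|^2\le\|u_{t-1}\|^2 .
\]
Summing over $t$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:dyson}
For each $\bM\in\cT_1$, the equation
\begin{equation}\label{eq:dyson}
\alpha\bS+s\bM\bS=s,\qquad s=\tau(\bS),
\end{equation}
has a unique solution $\bS=\cS(\bM)$ in $\cT_q$. For fixed $T$ and $\alpha$, the map $\cS$ is Lipschitz on bounded sets, uniformly in the block size. The blocks of $\cS(I-\bD)$ are given by \eqref{eq:rec}.
\end{lemma}

\begin{proof}
The diagonal blocks of \eqref{eq:dyson} hold because $\alpha q+q^2=q$. For $t>r$, block $(t,r)$ of the equation reads
\[
S_{t,r}-\alpha\tau(S_{t,r})I=K_{t,r},\qquad
K_{t,r}=-q\sum_{r\le j<t}M_{t,j}S_{j,r}-\sum_{r<j<t}\tau(S_{t,j})(\bM\bS)_{j,r}.
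\]
The matrix $K_{t,r}$ involves only blocks of $\bS$ that are closer to the diagonal. Taking traces shows that the unique solution is $S_{t,r}=K_{t,r}+(\alpha/q)\tau(K_{t,r})I$.

Thus $\cS(\bM)$ is obtained from the blocks of $\bM$ by a number of sums, products and normalized traces that depends only on $T$. Since $|\tau(M)|\le\|M\|$, the Lipschitz claim follows.

For $\bM=I-\bD$, we have $(\bM\bS)_{j,r}=S_{j,r}-D_jS_{j-1,r}$ when $j>r$. Suppose inductively that this matrix has trace zero for $r<j<t$. Then $\tau(K_{t,r})=q\tau(D_tS_{t-1,r})$. This gives \eqref{eq:rec}. It also gives $\tau(S_{t,r})=\tau(D_tS_{t-1,r})$, which continues the induction.
\end{proof}

Call $\kappa\ge1$ \emph{admissible} for $\bM$ if $\|\bM\|\le2\kappa$ and every block of $\hS(\bM)$, as a function of the projector $N$, has operator norm at most $\kappa$ and is $\kappa T$-Lipschitz in the Frobenius norm. By \eqref{eq:hS}, some $\kappa$ depending only on $T$ and $\|\bM\|$ is admissible. For $\bM=I-\bD$ we may take $\kappa=1$, because each nonzero block is a product of orthogonal matrices and at most $T$ copies of $N$.

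\begin{lemma}\label{lem:sd}
Let $\kappa$ be admissible for $\bM\in\cT_1$. Put $\mS=\E\hS(\bM)$ and $\bar s=\tau(\mS)$. Then $\mS=\cS(\bM')$ for some $\bM'\in\cT_1$ with
\[
\|\bM'-\bM\|\le\frac{C\kappa^3T^3}{p}\,\|\bar s^{-1}\|\,\|\mS^{-1}\| .
\]
\end{lemma}

\begin{proof}
Write $\hS=\hS(\bM)$ and $\hat s=\tau(\hS)$. Let $J$ be antisymmetric and $\mathbf J=I_T\otimes J$. Replacing $P$ by $e^{xJ}P$ preserves the law of $N$. Differentiating the first expression in \eqref{eq:hS} at $x=0$ therefore gives
\begin{equation}\label{eq:inv}
\E\big[(I-\hS\bM)\mathbf J\hS\big]=\E\big[\hS\mathbf J(I-\bM\hS)\big].
\end{equation}
The matrix units $E_{ij}$ satisfy
\[
\sum_{i,j}E_{ji}A(E_{ij}-E_{ji})=(\tr A)I-A^\top .
\]
Take $J=E_{ij}-E_{ji}$ in \eqref{eq:inv}, multiply on the left by $I_T\otimes E_{ji}$, and sum over $i,j$. Writing $\mathbf A^\Gamma$ for the matrix obtained by transposing each block of $\mathbf A$ in place, we obtain
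\[
\E\big[\tau(I-\hS\bM)\hS-\hat s(I-\bM\hS)\big]=\frac1p\E\big[(I-\hS\bM)^\Gamma\hS-\hS^\Gamma(I-\bM\hS)\big].
\]
We have $\hS=\bN\hS$ and $\hS\bM\bN=\bN$. Cyclicity of the trace in each block gives $\tau(\hS\bM)=\tau(\hS\bM\bN)=qI_T$. Hence the residual $\mathbf R=\alpha\mS+\bar s\bM\mS-\bar s$ satisfies
\[
\mathbf R=\E\big[(\hat s-\bar s)(I-\bM\hS)\big]+\frac1p\E\big[(I-\hS\bM)^\Gamma\hS-\hS^\Gamma(I-\bM\hS)\big].
\]
We have $\|\hS\|\le\kappa T$, and both $I-\bM\hS$ and $I-\hS\bM$ have norm at most $3\kappa^2T$. Since $\|\mathbf A^\Gamma\|\le T\|\mathbf A\|$, the second term has norm at most $6\kappa^3T^3/p$.

Each entry of $\hat s$ is $\kappa T/\sqrt p$-Lipschitz in $N$, so its variance is at most $C\kappa^2T^2/p^2$ by (F1). Thus $\E\|\hat s-\bar s\|\le C\kappa T^2/p$. It follows that $\|\mathbf R\|\le C\kappa^3T^3/p$.

Since $\E N=qI$, we have $\mS\in\cT_q$, and $\mathbf R$ is strictly block lower triangular. Therefore
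\[
\bM'=\bM-\bar s^{-1}\mathbf R\,\mS^{-1}
\]
lies in $\cT_1$ and satisfies $\alpha\mS+\bar s\bM'\mS=\bar s$. Uniqueness in Lemma \ref{lem:dyson} gives $\mS=\cS(\bM')$.
\end{proof}

Let $\bM^{(k)}$ have blocks $M_{t,r}\otimes I_k$. Define $\hS(\bM^{(k)})$ using a uniformly random projector of rank $kqp$ in dimension $kp$, and normalize traces by $kp$. The value of $\alpha$ is unchanged.

\begin{lemma}\label{lem:tensor}
For each fixed $\bM\in\cT_1$, we have $\|\E\hS(\bM^{(k)})-\cS(\bM)^{(k)}\|\to0$ as $k\to\infty$.
\end{lemma}

\begin{proof}
A single $\kappa$ is admissible for all $\bM^{(k)}$. The matrices $\E\hS(\bM^{(k)})$ and their trace matrices are uniformly bounded and lower triangular with diagonal $q$. A finite Neumann series shows that their inverses are uniformly bounded too. Lemma \ref{lem:sd}, in dimension $kp$, gives $\E\hS(\bM^{(k)})=\cS(\bM_k')$ with $\|\bM_k'-\bM^{(k)}\|\to0$. Uniqueness gives $\cS(\bM^{(k)})=\cS(\bM)^{(k)}$. The Lipschitz property in Lemma \ref{lem:dyson} completes the proof.
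\end{proof}

\begin{lemma}\label{lem:bias}
For $r\le t\le T$, we have $\|S_{t,r}\|\le1$. If $p\ge CT^4$, then also
\[
\|\E\hat S_{t,r}-S_{t,r}\|\le CT^4/p .
\]
\end{lemma}

\begin{proof}
Let $\bM=I-\bD$. Every block of $\hS(\bM^{(k)})$ has norm at most one, so Lemma \ref{lem:tensor} gives the first claim.

Taking expectations in Lemma \ref{lem:energy} gives $\mathbf x^\top\mS\mathbf x\ge q\|\mathbf x\|^2/2$. For $b\in\R^T$, take $\mathbf x=b\otimes e_i$ and average over $i$ to obtain $b^\top\bar sb\ge q\|b\|^2/2$. Hence $\|\mS^{-1}\|$ and $\|\bar s^{-1}\|$ are at most $2/q$. By Lemma \ref{lem:sd} with $\kappa=1$,
\[
\mS=\cS(\bM+\mathbf E),\qquad\|\mathbf E\|\le CT^3/p\le\frac1{2T},
\]
where $\bM+\mathbf E\in\cT_1$.

Write $\hS_k=\hS(\bM^{(k)})$. For every realization of the projector, the Neumann series in \eqref{eq:hS} gives
\[
\hS\big((\bM+\mathbf E)^{(k)}\big)-\hS_k=-\hS_k\Big(\mathbf E^{(k)}\sum_{j\ge0}(-\hS_k\mathbf E^{(k)})^j\Big)\hS_k .
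\]
The middle factor has norm at most $2\|\mathbf E\|$, because $\|\hS_k\|\le T$. Each block row and each block column of $\hS_k$ has norm at most $\sqrt T$. So every block of the difference has norm at most $2T\|\mathbf E\|$.

Take expectations and let $k\to\infty$, applying Lemma \ref{lem:tensor} to both $\bM$ and $\bM+\mathbf E$. Every block of $\cS(\bM+\mathbf E)-\cS(\bM)$ then has norm at most $2T\|\mathbf E\|\le CT^4/p$.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $\eps\le c$. Fix $M\in\R^{p\times p}$ with $\|M\|\le1$, and $A,A'\in\R^{p\times d}$ with norms at most $2$. Each of the following holds with probability at least $1-Ce^{-\ell}$.
\begin{enumerate}
\item[(a)] $\|H^\top MH-[M]\|\le C\eps$ and $\|V^\top MH-V^\top MV\Lambda^{1/2}\|\le C\eps$.
\item[(b)] $\|A^\top(\hat S_{t,r}-\E\hat S_{t,r})A'\|\le CT\eps$, for given $r\le t\le2T-1$.
\item[(c)] $\|V^\top MV-\tau(M)I\|\le C\eps$, if $W$ is uniformly oriented.
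\item[(d)] $\|V^\top OV\|\le C\eps$, if $O$ is a Haar orthogonal matrix.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose a random $d\times d$ matrix $G$ satisfies $\PP(|x^\top Gx'|>b\zeta)\le2e^{-cp\zeta^2}$ for all unit vectors $x,x'$ and all $\zeta\in(0,1]$. By (F3) and a union bound, $\|G\|\le Cb\eps$ with probability at least $1-2e^{-\ell}$. We check this hypothesis in each case.

For (a), the variable $x^\top\Xi^\top M\Xi x'$ is a quadratic form in standard Gaussians. Its mean is $\tau(M)x^\top x'$, and its matrix has Frobenius norm at most $p^{-1/2}$ and operator norm at most $p^{-1}$. So (F2) applies to $G=\Xi^\top M\Xi-\tau(M)I$. The bilinear forms of $V^\top M\Xi$ and $\Xi^\top MV$ are centered Gaussians of variance at most $1/p$. Expanding $H$ proves (a).

For (b), the bilinear form is $CT$-Lipschitz in $N$, and (F1) applies. For (c), write $V=QV_0$ with $Q$ Haar on $SO(p)$. Then $x^\top V^\top MVx'$ is $2$-Lipschitz in $Q$ and has mean $\tau(M)x^\top x'$. For (d), the bilinear form has the law of a coordinate of a uniform unit vector, that is, of $Q_{11}$.
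\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:many}]
Since $1/p\le\eps^2$ and $T^3\eps\le c$, we have $T^4/p\le cT\eps\le c^2$. So Lemma \ref{lem:bias} applies to the reflected sequence of length $2T-1$.

Apply Lemma \ref{lem:conc}(a) with $M=I$, which gives $\|H\|\le2$, and with each of the matrices $S_{t,r}$ and $O_k^\top O_TS_{T,r}$. Then apply part (b) conditionally on $H$. With probability at least $1-CT^2e^{-\ell}$, and with $\delta=CT\eps$, we obtain
\begin{align}
\|H^\top\hat S_{t,r}H-[S_{t,r}]\|&\le\delta, &&r\le t\le2T-1,\label{eq:e1}\\
\|V^\top O_k^\top O_T\hat S_{T,r}H-V^\top O_k^\top O_TS_{T,r}V\Lambda^{1/2}\|&\le\delta, &&k,r\le T.\label{eq:e2}
\end{align}
If $W$ is uniformly oriented, part (c) gives the same inequalities after the stated replacement. The remaining argument is deterministic and covers both cases.

Let $\hB$ and $\mathbf B$ be the $T\times T$ block lower triangular matrices with $d\times d$ blocks $H^\top\hat S_{t,r}H$ and $[S_{t,r}]$. Then $\|\hB-\mathbf B\|\le T\delta$, and we choose $c$ so that $T\delta$ is a sufficiently small constant. In particular, \eqref{eq:e1} with $t=r$ gives $H^\top NH\succeq(q/2)I$.

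For $\mathbf b\in(\R^d)^T$, put $w(\mathbf b)=\sum_r\hat S_{T,r}Hb_r$. Lemma \ref{lem:energy} with $x_r=Hb_r$ gives
\[
\|w(\mathbf b)\|^2+\frac q2\|\mathbf b\|^2\le2\|\mathbf b\|\,\|\hB\mathbf b\|,
\]
and therefore
\begin{equation}\label{eq:stab}
\|\mathbf b\|+\|w(\mathbf b)\|\le C\|\hB\mathbf b\| .
\end{equation}
Let $\hat{\mathbf a}=(\hat a_r)$ and $\mathbf a=(a_r)$. By Lemma \ref{lem:equiv} and \eqref{eq:a}, we have $w_T=w(\hat{\mathbf a})$ and $\hB\hat{\mathbf a}=\mathbf B\mathbf a=(h,\dots,h)$. Thus $\|\hB\mathbf a\|\le\sqrt T\|h\|+T\delta\|\mathbf a\|$. Since $T\delta$ is small, \eqref{eq:stab} yields
\begin{equation}\label{eq:size}
\|\mathbf a\|+\|w(\mathbf a)\|+\|w_T\|\le C\sqrt T\|h\|,\qquad\sum_r\|a_r\|\le CT\|h\| .
\end{equation}

\textbf{Error in the coefficients.} Applying \eqref{eq:stab} to $\hat{\mathbf a}-\mathbf a$ gives
\begin{equation}\label{eq:coef}
\|w_T-w(\mathbf a)\|\le C\|(\mathbf B-\hB)\mathbf a\|\le CT^{3/2}\delta\|h\| .
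\end{equation}

\textbf{Error in the signal.} We have $W^\top O_k^\top\hb_T=V^\top O_k^\top O_Tw_T$. By \eqref{eq:e2} and \eqref{eq:size},
\[
\|V^\top O_k^\top O_Tw(\mathbf a)-m_k\|\le CT\delta\|h\| .
\]
Together with \eqref{eq:coef}, this proves the first estimate.

\textbf{Error in the norm.} Reflection gives $D_{T+j}=D_{T-j+1}^\top$. Since $N^2=N$, it follows that $\hat S_{T,r'}^\top\hat S_{T,r}=\hat S_{2T-r',r}$. So \eqref{eq:e1} and \eqref{eq:size} give
\[
\big|\|w(\mathbf a)\|^2-\nu\big|\le\delta\Big(\sum_r\|a_r\|\Big)^2\le CT^2\delta\|h\|^2 .
\]
By \eqref{eq:size} and \eqref{eq:coef}, the same bound holds for $\big|\|w_T\|^2-\|w(\mathbf a)\|^2\big|$. Since $\|w_T\|^2=p\gamma\|\hb_T\|^2$, the second estimate follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
For $T=1$, the definitions give $a_1=h/q$, $m_1=\Lambda\theta$ and $\nu=\|h\|^2/q$.

For $T=2$, we have $D_2=O^\top$ and $D_3=O$. The recursion \eqref{eq:rec} gives
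\[
S_{2,1}=S_{3,2}^\top=q^2O^\top+\alpha q\tau I,\qquad
S_{3,1}=q^2I+\alpha q^2\tau(O+O^\top)+\alpha q(\alpha-q)\tau^2I .
\]
Note that $[O^\top]h=\Lambda^{1/2}\psi$. Again $a_1=h/q$. Put
\[
\phi=[S_{2,1}]a_1=q\Lambda^{1/2}\psi+\alpha\tau h,
\]
so that $a_2=(h-\phi)/q$. Then
\[
m_1=(qI+\alpha\tau\Omega)\Lambda\theta+\Omega\Lambda^{1/2}(h-\phi)=\Lambda\theta+\Delta .
\]
For the norm,
\[
\nu=a_1^\top[S_{3,1}]a_1+2\phi^\top a_2+q\|a_2\|^2=a_1^\top[S_{3,1}]a_1+\frac{\|h\|^2-\|\phi\|^2}{q}.
\]
Here
\begin{align*}
a_1^\top[S_{3,1}]a_1&=\|h\|^2+2\alpha\tau\,\theta^\top\Lambda\psi+\frac{\alpha(\alpha-q)}{q}\tau^2\|h\|^2,\\
\|\phi\|^2/q&=q\,\psi^\top\Lambda\psi+2\alpha\tau\,\theta^\top\Lambda\psi+\frac{\alpha^2}{q}\tau^2\|h\|^2 .
\end{align*}
Hence $\nu=\|h\|^2/q+(1-\alpha\tau^2)\theta^\top\Lambda\theta-q\,\psi^\top\Lambda\psi$.

Apply Theorem \ref{thm:many} with $T=1$ and with $T=2$. Up to errors of norm at most $C\eps\|\theta\|$, the vectors $W^\top\hb_1-\theta$ and $W^\top\hb_2-\theta$ equal $-(I-\Lambda)\theta$ and $\Delta-(I-\Lambda)\theta$. Up to an error of $C\eps\|\theta\|^2/(p\gamma)$, the difference $\|\hb_2\|^2-\|\hb_1\|^2$ equals the last term of \eqref{eq:F}. Substituting into \eqref{eq:risk} and expanding the squares proves the bound. For uniformly oriented $W$, the computation is identical with $\Omega=\tau I$.
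\end{proof}

\section{Proofs for Permutation Tasks}\label{app:perm}

In the proportional limit, (F2) and (F3) give $\|Z^\top Z/n-I\|\to0$, so $\|I-\Lambda\|\to0$. We take $\ell=\sqrt p$ in the main theorems. Then $\eps$, $1/(p\gamma)$ and the failure probabilities all tend to zero.

\begin{proof}[Proof of Corollary \ref{cor:unif}]
Let $\bar O=\mathbf 1\mathbf 1^\top/p$. For fixed $x$, the vector $(O-\bar O)x$ has exchangeable coordinates that sum to zero, and its norm is $\|(I-\bar O)x\|$. Its second moment matrix is therefore
\[
\frac{\|(I-\bar O)x\|^2}{p-1}(I-\bar O).
\]
Since $V^\top\bar OV=vv^\top$, every fixed $b\in\R^d$ satisfies
\[
\E\|(\Omega-vv^\top)b\|^2\le\frac{d\|b\|^2}{p-1}.
\]
The same holds for $\Omega^\top$. Also $\E\tau^2\le\E\tau=1/p$.

Let $\bar\psi$ and $\bar\Delta$ be the values of $\psi$ and $\Delta$ at $(vv^\top,0)$. Then
\begin{align*}
\psi-\bar\psi&=(\Omega-vv^\top)^\top\Lambda\theta+\tau(I-\Lambda)\theta,\\
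\Delta-\bar\Delta&=(\Omega-vv^\top)\Lambda(\theta-q\bar\psi)-q\Omega\Lambda(\psi-\bar\psi).
\end{align*}
Both differences have mean square at most $C(d/p)\|\theta\|^2$. All four vectors have norm at most $C\|\theta\|$, and $p\gamma\ge1$. Hence
\[
\E|\cF(\Omega,\tau)-\cF(vv^\top,0)|^2\le C(d/p)\|\theta\|^4 .
\]
Markov's inequality and Theorem \ref{thm:two} with $\ell=C/\xi$ prove the first claim.

In the proportional limit with $\alpha=0$, we have $\bar\Delta=(1-\|v\|^2)(v^\top\theta)v+o(1)$ and $F=\|\bar\Delta\|^2+o(1)$. This is the stated formula. Since $|v^\top\theta|\le\|v\|\le1$, its leading term lies between the fourth and second powers of $(1-\|v\|^2)v^\top\theta$. This proves the criterion.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:trace}]
With $\Omega=\tau I$, we have $\psi=\tau\theta$ and $\Delta=g(\tau)\Lambda\theta$, where
\[
g(\tau)=\tau-\alpha-q\tau^2=(1-\tau)(q\tau-\alpha).
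\]
Theorem \ref{thm:two} gives $F\to g(\rho)^2$. The function $g$ is concave, with $g(0)=-\alpha$, roots $\alpha/q$ and $1$, and vertex $1/(2q)$.

If $\alpha\ge1/2$, then $g$ increases from $-\alpha$ to $0$ on $[0,1]$. If $\alpha<1/2$, the vertex lies in $(0,1)$, and $g$ takes the positive value $1/(4q)-\alpha$ there. This exceeds $\alpha$ exactly when $8\alpha(1-\alpha)<1$. For $\alpha<1/2$, that means $\alpha<(2-\sqrt2)/4=1/(4+2\sqrt2)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gw}]
The matrices $D_2,\dots,D_T$ are independent and uniform on the group of permutations fixing the $p_0$ chosen coordinates. A product of these matrices and their transposes in which some index occurs exactly once is again uniform on that group. Its trace is $p_0$ plus a nonnegative variable of mean one, so its normalized trace tends to $\rho$.

\textbf{The limiting traces.} Call $D_{j_1}\cdots D_{j_i}$ a word if $j_1>\dots>j_i$, and allow the empty word $I$. By \eqref{eq:rec}, for $t\le T$ each $S_{t,r}$ is a linear combination of words with indices in $(r,t]$. The coefficients are polynomials in $\alpha$ and in the normalized traces of such words.

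Hence $s=(\tau(S_{t,r}))_{r\le t\le T}$ converges to a deterministic lower triangular matrix. The recursion is invariant under shifts of the indices, so the limit is Toeplitz. It is therefore a polynomial in the $T\times T$ lower shift matrix $\sigma$.

Equation \eqref{eq:dyson} with $\bM=I-\bD$ can be written as
\[
\bS=(L^{-1}-\bD)^{-1}=\sum_{i\ge0}L(\bD L)^i,\qquad L=s(s+\alpha I)^{-1},
\]
where $L$ is lower triangular with diagonal $q$. Each block of $L(\bD L)^i$ is a combination of words of length $i$. Its coefficients sum to the corresponding entry of $L(\sigma L)^i$.

From now on $s$ and $L$ denote their limits, which commute with $\sigma$ and with each other. Put $G=L(I-\sigma L)^{-1}$. Taking normalized traces gives
\[
s=(1-\rho)L+\rho G .
\]
Let $f=I-(s+\alpha I)^{-1}$, so that $Ls^{-1}=I-f$ and $L=qI+\alpha f$. Multiplying the last display by $s^{-1}$ gives
\begin{equation}\label{eq:Gs}
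\rho\,Gs^{-1}=\rho(I-f)(I-\sigma L)^{-1}=\rho I+(1-\rho)f .
\end{equation}
Multiplying the second equality by $I-\sigma L$ yields
\[
f=\sigma\,(qI+\alpha f)\big(\rho I+(1-\rho)f\big).
\]
This equation determines the coefficients of $f$, as a polynomial in $\sigma$ modulo $\sigma^T$, one at a time. Conditioning on the children of the root shows that the series $\sum_j\PP(Y=j)\sigma^j$ satisfies the same equation. Thus $f=\sum_{j<T}\PP(Y=j)\sigma^j$, and $(f\mathbf 1)_T=\PP(Y<T)$.

\textbf{The risk on the first task.} For uniformly oriented $W$, the blocks in \eqref{eq:a} are $\tau(S_{t,r})I$. Therefore $m_1=\mu\Lambda\theta$, where
\[
\mu=\sum_{r=1}^T\tau(O_TS_{T,r})\,(s^{-1}\mathbf 1)_r+o(1).
\]
Now $O_T=D_2^\top\cdots D_T^\top$. Its product with the full word $D_T\cdots D_2$ is $I$. Its product with any other word contains some index exactly once, so its normalized trace tends to $\rho$. The full word occurs only in $S_{T,1}$, with coefficient $q^T$. Hence
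\[
\tau(O_TS_{T,r})\to\rho G_{T,r}+(1-\rho)q^T1_{\{r=1\}} .
\]
Using $(s^{-1}\mathbf 1)_1=1/q$ and \eqref{eq:Gs}, we obtain
\[
\mu\to\rho+(1-\rho)\PP(Y<T)+(1-\rho)q^{T-1}=1-(1-\rho)\big(\PP(Y\ge T)-q^{T-1}\big).
\]
By \eqref{eq:size}, $\|\hb_T\|^2\le CT/(p\gamma)$ with probability tending to one. Theorem \ref{thm:many} and \eqref{eq:risk} now give $R_1(\hb_T)\to\mathcal R_T$.

\textbf{The limit in $T$.} The extinction probability of a Galton--Watson tree is the smallest root in $[0,1]$ of the fixed point equation for its offspring generating function \cite{harris}. Here that equation is $x=(q+\alpha x)(\rho+(1-\rho)x)$. For $\alpha>0$, its roots are $1$ and $q\rho/(\alpha(1-\rho))$. It follows that
\[
(1-\rho)\PP(Y=\infty)=\max(0,\,1-\rho/\alpha),
\]
while $q^{T-1}\to0$. For $\alpha=0<\rho$, we have $q=1$ and $\PP(Y\ge T)=(1-\rho)^{T-1}\to0$. This gives both stated limits.
\end{proof}

\end{document}
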